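# Equilibrium Computation by Policy Gradient Methods with Aggregated Information Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large imperfect-information games are usually solved after merging information sets, which makes the players forget part of the past. Existing guarantees for solving such an abstraction require merged sets to have isomorphic futures and identical opponent histories. Lanctot et al. (2012) asked whether the second requirement can be relaxed. This paper assumes only that merged sets have action values within $\epsilon$ of each other when both players use the abstraction. No learner confined to the abstraction can guarantee sublinear regret under this assumption, even when $\epsilon=0$. Nevertheless, a policy gradient method finds a $\tilde O(H^4\epsilon)$-equilibrium of the original two-player zero-sum game, where $H$ is the depth. Its running time is polynomial in the size of the abstraction when the depth is bounded or a coverage condition holds. For lossless abstractions, polynomially many simulated episodes suffice with neither restriction.

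## 1 Introduction

Zero-sum games with perfect recall can be solved by linear programming or by counterfactual regret minimization (CFR; Zinkevich et al., 2008). Both methods store parameters for every information set, which is infeasible in games like poker. The standard response is to group strategically similar information sets into cells and store one action distribution per cell. The most effective groupings have *imperfect recall*: they discard old observations in order to describe the present more finely (Waugh et al., 2009b; Johanson et al., 2013).

Most of the theory breaks down at this step. An imperfect-recall game need not have an equilibrium in behavioral strategies (Wichardt, 2008), and its maxmin value is NP-hard to compute (Koller and Megiddo, 1992). Even refining an abstraction can make its solution more exploitable (Waugh et al., 2009a).

The main positive result is due to Lanctot et al. (2012). They bound the regret of CFR when, for any two merged information sets, there is a bijection between the plays through them that preserves

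- (i) payoffs, up to scaling and a small error;
- (ii) chance probabilities, up to scaling;
- (iii) the opponent's entire sequence of cells and actions;
- (iv) the player's own future sequence of cells and actions.

Kroer and Sandholm (2016) relax (ii) and sharpen the bounds, but retain (iii) and (iv). Condition (iii) is severe, since it prevents a player from forgetting any observed move of the opponent. Most of the abstractions in the experiments of Lanctot et al. violate it, and they leave open whether it can be relaxed quantitatively.

This paper replaces all four conditions with one number. Let $\epsilon_\phi$ be the largest difference between the action values of two merged information sets, over strategy profiles that respect the abstraction $\phi$. Under this relaxation the question has two answers.

For regret, the answer is negative. There is a game with $\epsilon_\phi=0$, satisfying (i), (ii) and (iv), in which every learner confined to the abstraction can be forced to incur linear regret (Theorem 7).

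For equilibrium computation, the answer is positive. Suppose there are $m$ cells, $A$ actions, and at most $H$ decisions per player. For any $\epsilon\ge\epsilon_\phi$, a regularized policy gradient method returns a profile whose exploitability *in the original game* is $O(H^4\epsilon\log A)$ (Theorem 2). The error involves neither the number of cells nor their reach probabilities. The running time is polynomial in $m,A,H,1/\epsilon$ and a coverage parameter. That parameter can be eliminated at a cost of $(A/\epsilon)^{O(H)}$ (Corollary 3). If computation is unrestricted, a second algorithm needs only $\mathrm{poly}(m,A,H,1/\epsilon)$ episodes, with a larger multiple of $\epsilon$ as its error (Theorem 8). None of these bounds depends on the number of information sets.

The main obstacle is that a mixture of abstract strategies is generally not abstract, so $\epsilon_\phi$ says nothing about play against it. This blocks arguments that average over iterations or over tied best responses. The proof avoids mixtures by showing that a small entropy penalty makes the abstract best response unique and stable, although the best-response problem is nonconvex.

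The results have limits. They do not give one algorithm whose running time is polynomial in all parameters without coverage. The factor $H^4$ exceeds the factor $H$ that is attainable in principle, and the polynomials have not been optimized. Finally, $\epsilon_\phi$ does not allow for the rescaling of payoffs permitted in (i).

**Further related literature.** Kroer and Sandholm (2018) bound the quality of a *given* equilibrium of a general abstraction. Tang et al. (2024) prove that equilibria exist under exact information compression, and Tewolde et al. (2024) study the complexity of first-order equilibria in general imperfect-recall games. Čermák et al. (2020) obtain convergence by refining the abstraction during the run, whereas here it is fixed.

Policy gradient methods for imperfect-information games are studied by Sokota et al. (2023), Liu et al. (2025) and Kalogiannis and Farina (2025), whose guarantees use separate parameters at each information set. Updating one player much faster than the other is a standard device (Nouiehed et al., 2019; Daskalakis et al., 2020).

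The passage from stationarity in each cell to near-optimality at each of its members is due to Russo (2020), who treats single-agent state aggregation. Lemma 4 uses two further known observations. A soft maximum is the value of a randomized policy (Asadi and Littman, 2017), and bonuses dominated by action gaps inherit the realizability of policy values (Weisz et al., 2023).

## 2 Problem formulation

Consider a finite two-player zero-sum extensive-form game with perfect recall. Each edge carries a nonnegative reward paid by player 2 to player 1, and the rewards along any play sum to at most one. Terminal payoffs in $[0,1]$ are a special case. Chance outcomes have positive probability. Every information set offers $A\ge2$ actions. Let $\Delta$ be the set of action distributions and $e\in\Delta$ the uniform one. Logarithms are natural.

Write $x$ and $y$ for behavioral strategies of players 1 and 2, and $J(x,y)$ for the expected total reward. The exploitability of a profile $\pi=(x,y)$ is
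$$
\operatorname{gap}(x,y)=\max_{x'}J(x',y)-\min_{y'}J(x,y'),
$$
where $x'$ and $y'$ range over all behavioral strategies.

**Reach probabilities and value functions.** Let $w_\pi(I)$ be the probability of reaching information set $I$. For fully mixed $\pi$, let $Q_\pi(I,a)$ be the expected reward from the decision at $I$ onward, given that $I$ is reached and $a$ is played. Write $Q_\pi(I)\in\mathbb R^A$ for the vector of these values, and $V_\pi(I)=\langle\pi(I),Q_\pi(I)\rangle$.

**Performance differences.** Fix a fully mixed opponent. By perfect recall, a player faces a Markov decision process whose states are their own information sets. Given $(I,a)$, the law of the next such state and of the intervening reward does not depend on their own strategy. In particular, $Q_\pi(I)$ depends on the owner's strategy only through later decisions. The performance difference lemma (Kakade and Langford, 2002) gives, for fully mixed $(x,y)$ and any $x'$,
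$$
J(x',y)-J(x,y)=\sum_{I}w_{x',y}(I)\,\langle x'(I)-x(I),\,Q_{x,y}(I)\rangle . \tag{1}
$$
The sum is over the information sets of player 1. The analogous identity holds for player 2.

## 3 Information set aggregation

An abstraction $\phi$ partitions the information sets of player $i$ into a collection of cells $\mathcal B_i$. Let $m=|\mathcal B_1|+|\mathcal B_2|$. Each cell has a *stage* in $\{1,\dots,H\}$, and the stages of a given player's decisions strictly increase along every play. Nothing else is assumed about what the players remember.

A strategy is *abstract* if it is constant on each cell $b$. Its value there is written $x_b$, $y_b$ or $\pi_b$. Algorithms access the game through a simulator, which plays one episode under an abstract profile and reports the sequence of cells, actions and rewards.

**Definition 1 (Aggregation error).** Let $\epsilon_\phi$ be the supremum of $|Q_\pi(I,a)-Q_\pi(I',a)|$ over fully mixed abstract profiles $\pi$, actions $a$, and pairs $I,I'$ in a common cell. The abstraction is *lossless* if $\epsilon_\phi=0$.

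**Remark 1 (Relation to conditions (i)–(iv)).** Suppose payoffs are terminal and (i)–(iv) hold, with unscaled payoffs that match within $\epsilon$. Under an abstract profile, the bijection maps the conditional law of the play given $(I,a)$ to the one given $(I',a)$. Hence $\epsilon_\phi\le\epsilon$. The converse fails. Consider a match of independently dealt hands that are linked only through a public score. Remembering just the score and the current hand is lossless, but violates (iii).

Define
$$
w_\pi(b)=\sum_{I\in b}w_\pi(I),\qquad w_\pi(I\mid b)=\frac{w_\pi(I)}{w_\pi(b)},\qquad \bar Q_\pi(b)=\sum_{I\in b}w_\pi(I\mid b)\,Q_\pi(I).
$$
For fully mixed abstract $\pi$, $I\in b$ and $q,q'\in\Delta$,
$$
|\langle q-q',\,Q_\pi(I)-\bar Q_\pi(b)\rangle|\le2\epsilon_\phi . \tag{2}
$$
The same bound holds for an average over $b$ with any other weights.

Applying the argument of Russo (2020) to each player shows that good abstract profiles exist.

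**Proposition 1.** For each cell $b$, fix a nonempty compact convex set $C_b$ of fully mixed distributions. There is an abstract profile with $\pi_b\in C_b$ from which neither player gains more than $2H\epsilon_\phi$ by deviating to a strategy, abstract or not, that takes values in $C_b$ throughout each cell $b$.

*Proof.* The map $\pi\mapsto\bar Q_\pi$ is continuous on $\prod_bC_b$. By Kakutani's theorem, there is a profile in which each $x_b$ maximizes, and each $y_b$ minimizes, $\langle\cdot,\bar Q_\pi(b)\rangle$ over $C_b$. Apply (2) to each term of (1). The reach probabilities in that sum add up to at most $H$. ∎

For $\epsilon\in(0,1)$, let $\Delta_\epsilon=\{(1-\epsilon)q+\epsilon e:q\in\Delta\}$. Let $X$ and $Y$ be the sets of abstract strategies with values in $\Delta_\epsilon$. By coupling,
$$
\text{mixing one player's strategy with weight }\epsilon\text{ on }e\text{ at every decision changes }J\text{ by at most }H\epsilon. \tag{3}
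$$
Taking $C_b=\Delta_\epsilon$ and letting $\epsilon\to0$ yields an abstract profile with gap at most $4H\epsilon_\phi$.

This order cannot be improved. Suppose that at each of $H$ stages player 1 sees a fair bit and earns $\epsilon\le1/H$ for naming it, while the cell records only the stage. Then $\epsilon_\phi=\epsilon$, and every abstract strategy loses $H\epsilon/2$.

Proposition 1 rests on a fixed point theorem and gives no efficient procedure. The next section supplies one.

## 4 Computing equilibria via policy gradient with aggregated strategies

**A regularized objective.** Fix $\epsilon\in(0,1)$ with $\epsilon\ge\epsilon_\phi$. Fix also $\rho\in(0,1]$ such that $w_\pi(b)\ge\rho$ for all cells $b$ and all $\pi\in X\times Y$. Set
$$
\tau=32H^2\epsilon,\qquad R(q)=\mathrm{KL}(q\,\|\,e)\in[0,\log A].
$$
Charging player 2 the penalty $\tau R(y_b)$ at each visit to $b\in\mathcal B_2$ gives the objective
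$$
F(x,y)=J(x,y)+\tau\sum_{b\in\mathcal B_2}w_{x,y}(b)\,R(y_b).
$$
Let $\tilde Q_\pi(I,a)$ be $Q_\pi(I,a)$ plus the expected penalties charged strictly after the decision at $I$. For $I\in b\in\mathcal B_2$, let $\tilde V_\pi(I)=\langle y_b,\tilde Q_\pi(I)\rangle+\tau R(y_b)$. For player 1, identity (1) holds with $F,\tilde Q$ in place of $J,Q$. For player 2 it becomes
$$
F(x,y')-F(x,y)=\sum_{b\in\mathcal B_2}\sum_{I\in b}w_{x,y'}(I)\Big[\langle y'_b-y_b,\tilde Q_{x,y}(I)\rangle+\tau R(y'_b)-\tau R(y_b)\Big]. \tag{4}
$$
Consequently, moving $\pi_b$ toward $q$ changes $F$ at rate $w_\pi(b)\langle q-\pi_b,G_\pi(b)\rangle$, where
$$
G_\pi(b)=\sum_{I\in b}w_\pi(I\mid b)\,\tilde Q_\pi(I)+\mathbf 1\{b\in\mathcal B_2\}\,\tau\nabla R(\pi_b).
$$
The *residual* of a cell is $\max_{q\in\Delta_\epsilon}\langle q-x_b,G_\pi(b)\rangle$ for player 1 and $\max_{q\in\Delta_\epsilon}\langle y_b-q,G_\pi(b)\rangle$ for player 2. Call $y$ *$\zeta$-stationary against $x$* if every cell of player 2 has residual at most $\zeta$.

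**The algorithm.** Algorithm 1 takes Frank–Wolfe steps, one cell at a time. Player 1 moves only when player 2 is nearly stationary. The constants are
$$
L=\frac{18H^2A^2}{\epsilon^2},\quad M=\frac L2+\frac{L^2}{\tau\rho},\quad \zeta=\frac{\rho^2\epsilon^2}{64MH},\quad \alpha=\frac{\rho\zeta}{4L},\quad \beta=\frac{\rho\epsilon}{8M}.
$$
Note that $\zeta\le\epsilon$ and $\alpha,\beta\le1$.

> **Algorithm 1: Nested policy gradient.** Start from the uniform profile and repeat:
>
> 1. Estimate every entry of every $G_\pi(b)$ to within $\zeta/8$ by simulation. Compute the estimated residuals and the distributions $q_b$ attaining them.
> 2. If some $b\in\mathcal B_2$ has estimated residual above $3\zeta/4$, choose one such cell and set $y_b\leftarrow y_b+\alpha(q_b-y_b)$.
> 3. Otherwise, if some $b\in\mathcal B_1$ has estimated residual above $3\epsilon/4$, choose one such cell and set $x_b\leftarrow x_b+\beta(q_b-x_b)$.
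> 4. Otherwise, return $(x,y)$.

**Quality of the output.** Every profile has gap at most one, so assume in this section that $80H^4\epsilon\log A\le1$. Then $\tau H\log A\le1$ and $F\in[0,2]$.

**Theorem 2.** With probability at least $1-\delta$, Algorithm 1 returns an abstract profile with
$$
\operatorname{gap}(x,y)\le80H^4\epsilon\log A .
$$
It uses $\mathrm{poly}(m,A,H,1/\epsilon,1/\rho,\log(1/\delta))$ episodes and arithmetic operations, and stores $O(mA)$ numbers.

Coverage affects only the running time. It can be dispensed with by freezing the cells that are rarely reached under any profile, as shown in Appendix B.

**Corollary 3.** With no assumption on reach probabilities, the same gap is attained using $(A/\epsilon)^{O(H)}\,\mathrm{poly}(m,\log(1/\delta))$ episodes and operations. In particular, lossless abstractions of any fixed depth can be solved to arbitrary accuracy in time polynomial in $m$, $A$ and the inverse accuracy.

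For comparison, Theorem 2 of Lanctot et al. (2012) requires (i)–(iv). Its limiting error adds up, over all cells, the payoff discrepancy in the cell multiplied by the number of information sets it contains. The bounds of Kroer and Sandholm (2016) are sharper, but they too give no guarantee once (iii) or (iv) fails.

**Proof of Theorem 2.** The first difficulty is that Definition 1 says nothing about penalties. Two merged information sets may lead to entirely different future cells, so their regularized values could differ by order $\tau H$. That would overwhelm the curvature $\tau$ supplied by the penalty. The next lemma rules this out at stationary points. There, the penalty in a cell is essentially no larger than the cost of playing uniformly, so it can be reproduced by a worse strategy in the unregularized game.

**Lemma 4 (Regularized values are nearly constant on cells).** Let $(x,y)\in X\times Y$, with $y$ being $\zeta$-stationary against $x$. Then for all $I,I'\in b\in\mathcal B_2$,
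$$
\|\tilde Q_{x,y}(I)-\tilde Q_{x,y}(I')\|_\infty\le8H\epsilon .
$$

*Proof.* Drop the subscript $(x,y)$. We construct $z\in Y$ backward in the stage so that every information set $I$ of player 2 at stage $h$ satisfies
$$
|\tilde V(I)-V_{x,z}(I)|\le4(H-h+1)\epsilon . \tag{5}
$$
Suppose $z$ has been defined after stage $h$, and take a cell $b\in\mathcal B_2$ at stage $h$. The vectors $Q_{x,z}(I)$ for $I\in b$ are already determined. They use the same one-step rewards and transitions as $\tilde Q(I)$, so the induction hypothesis gives
$$
\|\tilde Q(I)-Q_{x,z}(I)\|_\infty\le D:=4(H-h)\epsilon . \tag{6}
$$
Put
$$
d=e-y_b,\qquad \ell=\|d\|_1,\qquad g=\sum_{I\in b}w(I\mid b)\,\langle d,Q_{x,z}(I)\rangle .
$$
Stationarity gives $\langle d,G(b)\rangle\ge-\zeta$. By Pinsker's inequality,
$$
-\langle d,\nabla R(y_b)\rangle=\mathrm{KL}(y_b\|e)+\mathrm{KL}(e\|y_b)\ge R(y_b)+\ell^2/2 .
$$
Combining these two facts with (6),
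$$
g\ \ge\ \tau R(y_b)+\frac{\tau\ell^2}{2}-\ell D-\zeta\ \ge\ \tau R(y_b)-\frac{D^2}{2\tau}-\zeta\ \ge\ \tau R(y_b)-2\epsilon .
$$
Hence some $\lambda\in[0,1]$ satisfies $|\lambda g-\tau R(y_b)|\le2\epsilon$. Indeed, if $g\ge\tau R(y_b)$ we can make the difference zero, and otherwise $\lambda=1$ works.

Set $z_b=y_b+\lambda d\in\Delta_\epsilon$. For $I\in b$,
$$
\tilde V(I)-V_{x,z}(I)=\langle y_b,\tilde Q(I)-Q_{x,z}(I)\rangle+\big[\tau R(y_b)-\lambda g\big]+\lambda\big[g-\langle d,Q_{x,z}(I)\rangle\big].
$$
The three terms have absolute value at most $D$, $2\epsilon$ and $2\epsilon$. The last bound is (2) for the abstract profile $(x,z)$, with $z$ completed arbitrarily in $Y$. This proves (5).

Finally, (6) and Definition 1 bound the variation of $\tilde Q$ on a cell by $\epsilon+8(H-1)\epsilon\le8H\epsilon$. ∎

Lemma 4 alone would show that a stationary point is optimal up to an additive multiple of $\epsilon$, which permits many distant local minima. The next lemma removes that additive term. Because $G$ uses on-policy weights, the aggregation errors cancel to first order, and the penalty dominates what remains.

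**Lemma 5 (Quadratic growth around stationary points).** Under the conditions of Lemma 4, every $y'\in Y$ satisfies
$$
F(x,y')\ge F(x,y)+\frac{\tau\rho}{4}\|y'-y\|_2^2-H\zeta .
$$

*Proof.* Write $w=w_{x,y}$ and $w'=w_{x,y'}$. All sums over cells are over $\mathcal B_2$. Let
$$
k_b=\mathrm{KL}(y'_b\|y_b),\qquad K=\sum_bw'(b)\,k_b .
$$
For $I\in b$, define
$$
f(I)=\Big\langle y'_b-y_b,\ \tilde Q(I)-\sum_{I'\in b}w(I'\mid b)\,\tilde Q(I')\Big\rangle .
$$
Since $R(y'_b)-R(y_b)=\langle\nabla R(y_b),y'_b-y_b\rangle+k_b$, identity (4) reads
$$
F(x,y')-F(x,y)=\sum_bw'(b)\langle y'_b-y_b,G(b)\rangle+\tau K+\sum_b\sum_{I\in b}w'(I)f(I). \tag{7}
$$
The first sum is at least $-H\zeta$ by stationarity.

To bound the last sum, let $j_b=\mathrm{KL}\big(w'(\cdot\mid b)\,\|\,w(\cdot\mid b)\big)$. The function $f$ has mean zero under $w(\cdot\mid b)$. By Lemma 4 and Pinsker's inequality, $|f(I)|\le8H\epsilon\sqrt{2k_b}$. A second use of Pinsker's inequality gives
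$$
\Big|\sum_{I\in b}w'(I)f(I)\Big|=w'(b)\,\Big|\sum_{I\in b}\big(w'(I\mid b)-w(I\mid b)\big)f(I)\Big|\le16H\epsilon\,w'(b)\sqrt{j_bk_b}.
$$
By the chain rule, $K$ is the KL divergence between the laws of the whole play under $(x,y')$ and $(x,y)$. Fix a stage $h$, and map each play to the information set of player 2 at that stage, or to a null symbol if there is none. Data processing, followed by the chain rule for the cell and then its member, gives
$$
\sum_{b\text{ at stage }h}w'(b)\,j_b\le K .
$$
Therefore $\sum_bw'(b)j_b\le HK$. By Cauchy–Schwarz, the last sum in (7) has absolute value at most $16H^{3/2}\epsilon K\le\tau K/2$. The claim follows because $K\ge\frac\rho2\|y'-y\|_2^2$. ∎

Let $\Psi(x)=\min_{y\in Y}F(x,y)$. Gradients below are taken within the affine hull of $X\times Y$. Appendix A shows that $\nabla F$ is $L$-Lipschitz on $X\times Y$.

**Lemma 6 (Ascent against a single response).** Under the conditions of Lemma 4, every $x'\in X$ satisfies
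$$
\Psi(x')\ge\Psi(x)+\langle\nabla_xF(x,y),x'-x\rangle-M\|x'-x\|_2^2-H\zeta .
$$

*Proof.* Take any $y'\in Y$, and put $s=\|x'-x\|_2$ and $t=\|y'-y\|_2$. Smoothness and Lemma 5 give
$$
\begin{aligned}
F(x',y')&\ge F(x,y')+\langle\nabla_xF(x,y),x'-x\rangle-Lst-\tfrac L2s^2\\
&\ge F(x,y)-H\zeta+\langle\nabla_xF(x,y),x'-x\rangle+\tfrac{\tau\rho}4t^2-Lst-\tfrac L2s^2 .
\end{aligned}
$$
The last three terms sum to at least $-Ms^2$, and $F(x,y)\ge\Psi(x)$. Minimize over $y'$. ∎

*Proof of Theorem 2.* Suppose all estimates in step 1 have the stated accuracy. Then each inner product defining a residual is estimated to within $\zeta/4\le\epsilon/4$.

We first count iterations. Any two distributions are at squared Euclidean distance at most 2. An update of player 2 therefore lowers $F$ by at least
$$
\frac{\alpha\rho\zeta}2-L\alpha^2=\frac{\rho^2\zeta^2}{16L}.
$$
Whenever step 3 is reached, $y$ is $\zeta$-stationary against $x$. By Lemma 6, an update of player 1 raises $\Psi$ by at least
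$$
\frac{\beta\rho\epsilon}2-2M\beta^2-H\zeta=\frac{\rho^2\epsilon^2}{64M}.
$$
Both $F$ and $\Psi$ lie in $[0,2]$, so the number of iterations is at most
$$
T=\Big(1+\frac{32L}{\rho^2\zeta^2}\Big)\Big(1+\frac{128M}{\rho^2\epsilon^2}\Big).
$$
By Appendix A, polynomially many episodes make all estimates in these iterations accurate with probability $1-\delta$.

At termination, every true residual is at most $\epsilon$. Fix $q\in\Delta_\epsilon$. For player 1, future penalties lie in $[0,\tau H\log A]$, so
$$
\langle q-x_b,\bar Q_\pi(b)\rangle\le\epsilon+\tau H\log A .
$$
For player 2, future penalties lie in $[0,\tau(H-1)\log A]$, and convexity gives $\langle y_b-q,\nabla R(y_b)\rangle\ge R(y_b)-R(q)\ge-\log A$. Hence $\langle y_b-q,\bar Q_\pi(b)\rangle$ obeys the same bound.

By (1), (2) and (3), no deviation in the original game gains more than $H(3\epsilon+\tau H\log A)+H\epsilon$. Adding the two players' gains,
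$$
\operatorname{gap}(x,y)\le8H\epsilon+64H^4\epsilon\log A, \tag{8}
$$
which implies the stated bound. ∎

**Remark 2 (Cells that roughly predict future cells).** Suppose that for every $c:\mathcal B_2\to[0,1]$, replacing the rewards by $c(b)$ per visit to $b$ gives aggregation error at most $1/(8\sqrt H\log A)$. Take $\tau=8\sqrt H\epsilon$ instead. Then $\tilde Q$ varies by at most $2\epsilon$ on the cells of both players. This replaces Lemma 4 and again bounds the last sum in (7) by $\tau K/2$. At termination, the performance difference identities for $F$ show that deviations with values in $\Delta_\epsilon$ gain at most $5H\epsilon$ in $F$. Since $0\le F-J\le\tau H\log A$, the gap improves to $O(H^{3/2}\epsilon\log A)$.

## 5 Linear regret under a lossless abstraction

Lanctot et al. (2012) give a game violating (iii) in which CFR becomes deadlocked. One might hope that a small value of $\epsilon_\phi$, or a different regret minimizer, would restore their guarantee. Neither does. The regret of player 1 in the original game after $n$ rounds is
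$$
\max_{x'}\sum_{t=1}^n\big(J(x',y_t)-J(x_t,y_t)\big).
$$

**Theorem 7.** There is a lossless abstraction with three cells, satisfying (i), (ii) and (iv), in which every learner that plays abstract strategies has expected regret $n/2$ against some oblivious random sequence of abstract opponents.

**Example 1.** Player 2 publicly announces a bit, which has no effect on payoffs. Both players then choose a bit simultaneously, and player 1 earns one if these two choices agree. In the abstraction, both players forget the announcement.

*Proof of Theorem 7.* Under an abstract profile, the final choices are independent of the announcement, so $\epsilon_\phi=0$. Flipping the announcement is a bijection satisfying (i), (ii) and (iv).

In each round, draw an independent fair bit, and let $y_t$ both announce it and play it. This strategy is abstract. An abstract $x_t$ ignores the announcement and earns $1/2$ in expectation. The fixed strategy that copies the announcement earns one in every round. ∎

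In this example the announcement is useless against each abstract opponent, but decisive against a mixture of them. Regret is measured against such a mixture. Lemma 6 allows Algorithm 1 to make progress while facing one abstract opponent at a time.

## 6 Is coverage necessary? Polynomially many episodes at every depth

The cost in Corollary 3 is exponential in $H$. For lossless or nearly lossless abstractions, there is no statistical reason for this.

**Theorem 8.** Let $\epsilon\in(0,1)$ satisfy $\epsilon\ge\epsilon_\phi$. There is an algorithm that uses $\mathrm{poly}(m,A,H,1/\epsilon,\log(1/\delta))$ episodes and, with probability at least $1-\delta$, returns an abstract profile with gap $O\big(mAH\epsilon\log(A/\epsilon)\big)$.

The algorithm manipulates exponentially large sets of strategies, so it is not computationally efficient.

### 6.1 Proof of Theorem 8 by elimination

View $J$ as a matrix with rows $X$ and columns $Y$. The first lemma learns a whole column, and by symmetry a whole row. It explores in the manner of Kearns and Singh (2002), but does not require the sequence of cells to be Markov.

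**Lemma 9 (Learning a column).** Given $y\in Y$ and a finite set $\mathcal N\subset X$, one can estimate $J(x,y)$ to within $\eta=7H\epsilon$ for all $x\in\mathcal N$, with probability $1-\delta$, from $\mathrm{poly}(m,A,H,1/\epsilon,\log(|\mathcal N|/\delta))$ episodes.

*Proof.* Give player 1 a dummy initial cell $b_0$ at stage 0 with one action. Choose a member $I_b$ of each of player 1's cells, and set
$$
q^x(b,a)=Q_{x,y}(I_b,a),\qquad v^x(b)=\langle x_b,q^x(b,\cdot)\rangle .
$$
Then $v^x(b_0)=J(x,y)$. A *transition* from $(b,a)$ is a pair $(r,b')$, where $b'$ is player 1's next cell and $r$ is the intervening reward. If there is no next cell, $b'$ is a terminal symbol at which all functions below are zero.

Whatever strategy player 1 uses to reach $b$, two applications of Definition 1 show that the mean of $r+v^x(b')$ is within $2\epsilon$ of $q^x(b,a)$. Call a batch of transitions from $(b,a)$ *accurate* if its average of $r+v^x(b')$ is within $3\epsilon$ of $q^x(b,a)$ for all $x\in\mathcal N$.

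Store at most one batch for each pair $(b,a)$, initially none. Define estimates $\hat q^x$ and uncertainties $U$ backward in the stage. For a pair with no batch, let $\hat q^x(b,a)=0$ and $U(b,a)=1$. Otherwise let them be the batch averages of $r+\hat v^x(b')$ and of $U(b')$, where
$$
\hat v^x(b)=\langle x_b,\hat q^x(b,\cdot)\rangle,\qquad U(b)=\max_aU(b,a).
$$
If all stored batches are accurate, induction shows that at stage $h$
$$
|\hat q^x(b,a)-q^x(b,a)|\le U(b,a)+3(H-h+1)\epsilon .
$$
It therefore suffices to make $U(b_0)\le\epsilon$.

While $U(b_0)>\epsilon$, play a round of $N=\lceil2(m+1)n/\epsilon\rceil$ episodes against $y$, using a deterministic strategy that is greedy for $U$. The batch size $n$ is chosen below. Let $N_{ba}$ count the visits to $(b,a)$, and let $\bar U_{ba}$ be the average of $U(b')$ over those visits. Telescoping along each episode gives
$$
U(b_0)=\sum_{(b,a)\text{ visited}}\frac{N_{ba}}N\big(U(b,a)-\bar U_{ba}\big).
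$$
At most $m+1$ pairs are visited, so those with $N_{ba}<n$ contribute at most $\epsilon/2$. The weights sum to at most $H+1$. Hence some pair with $N_{ba}\ge n$ has $U(b,a)-\bar U_{ba}\ge\epsilon/(2H+2)$. Store its new transitions in place of its old batch.

This lowers that pair's uncertainty by at least $\epsilon/(2H+2)$ and raises no other. There are therefore $O(mAH/\epsilon)$ rounds. Within a round, the transitions from a pair are independent and identically distributed given their number. By Hoeffding's inequality and a union bound, $n=O\big(\epsilon^{-2}\log(|\mathcal N|mAH/(\epsilon\delta))\big)$ makes every batch of size at least $n$ accurate with probability $1-\delta$. ∎

For $X'\subseteq X$, let $\operatorname{val}(X')=\max_{x\in X'}\min_{y\in Y}J(x,y)$. If $X'$ is a product over cells of nonempty compact convex sets, Proposition 1 gives
$$
\min_{y\in Y}\max_{x\in X'}J(x,y)\le\operatorname{val}(X')+4H\epsilon . \tag{9}
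$$
An approximate saddle point of this kind permits a halving argument, similar in spirit to that of Cai (2007).

**Lemma 10 (Learning a value).** For such a set $X'$, one can estimate $\operatorname{val}(X')$ to within $20H\epsilon$, with probability $1-\delta$, from $\mathrm{poly}(m,A,H,1/\epsilon,\log(1/\delta))$ episodes.

*Proof.* Choose finite sets $\mathcal R\subset X'$ and $\mathcal C\subset Y$ that approximate every element of $X'$ and $Y$ to within $\ell_1$ distance $\epsilon$ in each cell. They can be taken to have log-cardinality $O(mA\log(3/\epsilon))$. Rounding one player's strategy to these sets changes $J$ by at most $H\epsilon$.

Fix a threshold $t$, and repeat the following until one of the sets is empty:

1. Draw $x\in\mathcal R$ and $y\in\mathcal C$ uniformly and independently.
2. Learn row $x$ and column $y$ by Lemma 9.
3. Delete from $\mathcal R$ each $x'$ whose estimate of $J(x',y)$ is at most $t+\eta$. Delete from $\mathcal C$ each $y'$ whose estimate of $J(x,y')$ is at least $t-\eta$.

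Let $s$ be the fraction of pairs in $\mathcal R\times\mathcal C$ with $J\le t$. When the estimates are accurate, a surviving row has $J(x',y)>t$ and a surviving column has $J(x,y')<t$. The numbers of rows and columns with these properties are independent, with means at most $(1-s)|\mathcal R|$ and $s|\mathcal C|$. Thus, counting only runs with accurate estimates, the expectation of $|\mathcal R||\mathcal C|$ falls by a factor of at least four per repetition. By Markov's inequality, $O(mA\log(3/\epsilon)+\log(1/\delta))$ repetitions suffice.

If $\mathcal R$ becomes empty, each initial row has an entry at most $t+2\eta$. Therefore $\operatorname{val}(X')\le t+15H\epsilon$. If $\mathcal C$ becomes empty, each initial column has an entry at least $t-2\eta$. Then (9) gives $\operatorname{val}(X')\ge t-19H\epsilon$.

Bisect on $t\in[0,1]$ down to width $\epsilon$, dividing the failure probability among the calls. ∎

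*Proof of Theorem 8.* Maintain a set $X'$ equal to the intersection of $X$ with a box, starting from the unit box. Halve one coordinate interval of the box. The value of $X'$ is the largest of the values of its nonempty halves. Estimate these by Lemma 10 and keep the half with the larger estimate. This loses at most $40H\epsilon$.

After at most $mA\lceil\log_2(A/\epsilon)\rceil$ splits, every interval has length at most $\epsilon/A$. Any remaining point $\hat x$ then satisfies
$$
\min_{y\in Y}J(\hat x,y)\ge\operatorname{val}(X)-O\big(mAH\epsilon\log(A/\epsilon)\big).
$$
Construct $\hat y$ symmetrically. By (9),
$$
\max_{x\in X}J(x,\hat y)-\min_{y\in Y}J(\hat x,y)=O\big(mAH\epsilon\log(A/\epsilon)\big).
$$
Finally, apply Proposition 1 with one player's sets reduced to singletons, together with (3). It shows that allowing all strategies of the original game improves each best response by at most $3H\epsilon$. A union bound over the calls to Lemma 10 completes the proof. ∎

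### 6.2 Discussion

The two algorithms use Definition 1 differently. Theorem 8 compares total payoffs, and pays for aggregation error each time it splits a coordinate. Theorem 2 compares actions within a cell, so its error accumulates only along a play and is independent of $m$. In exchange, Algorithm 1 measures progress through the single function $\Psi$, to which a rarely reached cell contributes little. This is the source of its dependence on $\rho$.

## 7 Conclusion

Similar action values are enough to make an imperfect-recall abstraction solvable, with no correspondence between the histories it merges. They are not enough for regret minimization, which was the route to earlier guarantees.

Two questions remain open. The first is whether lossless abstractions can be solved in time polynomial in both $m$ and $H$ without coverage. By Theorem 8, any obstruction would be computational. The second is whether an efficient method can attain the error $O(H\epsilon_\phi)$ of Proposition 1.

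## A Smoothness and gradient estimation

**Smoothness.** Let $p=\epsilon/A$, a lower bound on every action probability in $X\times Y$. Write $F=\sum_\omega P(\omega)W(\omega)$, where $P(\omega)$ is the probability of the play $\omega$ and $W(\omega)\in[0,2]$ is its total reward plus penalties. Differentiate along a unit vector $v$ whose entries sum to zero in each cell.

The probability $P$ is a constant times a product of at most $2H$ distinct coordinates. Hence $|P'|\le(2H/p)P$ and $|P''|\le(2H/p)^2P$. The first two derivatives of $R(y_b)$ satisfy
$$
\Big|\sum_av_{b,a}\log(Ay_{b,a})\Big|\le\sqrt A\log(1/p)\le\frac1p,\qquad \sum_a\frac{v_{b,a}^2}{y_{b,a}}\le\frac1p .
$$
Since $\tau H\le2$, we get $|W'|,|W''|\le2/p$. Therefore
$$
|F''|\le\frac{8H^2}{p^2}+\frac{8H}{p^2}+\frac2p\le\frac{18H^2}{p^2}=L .
$$

**Estimation.** Simulate $N$ episodes under the current profile. For each pair $(b,a)$, average the rewards and penalties that follow its visits. The action is independent of which member of $b$ was reached, so each observation has mean $\sum_Iw_\pi(I\mid b)\tilde Q_\pi(I,a)$. The remaining term $\tau\nabla R(y_b)$ in $G_\pi(b)$ is known exactly.

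The observations lie in $[0,2]$, and each pair is visited with probability at least $\rho p$. By the Chernoff and Hoeffding bounds,
$$
N=O\!\left(\frac{\log(mAT/\delta)}{\rho p\,\zeta^2}\right)
$$
episodes give accuracy $\zeta/8$ in every entry with probability $1-\delta/T$. Only running sums and counts need to be stored.

## B Proof of Corollary 3

Let $\nu(b)$ be the probability of reaching $b$ under uniform play. A play contains at most $2H$ decisions. Hence $w_\pi(b)\le A^{2H}\nu(b)$ for every profile, and $w_\pi(b)\ge\epsilon^{2H}\nu(b)$ for every profile in $X\times Y$.

Set $\theta=\epsilon/(3mA^{2H})$. Estimate every $\nu(b)$ to within $\theta$ from $O(\theta^{-2}\log(2m/\delta))$ uniform episodes. Freeze at the uniform distribution each cell whose estimate is below $2\theta$. Frozen cells have $\nu(b)\le3\theta$, so under any profile the probability of reaching at least one of them is at most $\epsilon$. All other cells have $\nu(b)\ge\theta$.

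Treat the frozen decisions as chance moves, keeping the remaining information sets. This preserves perfect recall and does not increase $\epsilon_\phi$. Run Algorithm 1 in the resulting game with $\rho=\epsilon^{2H}\theta$.

Making a deviation uniform on the frozen cells changes its payoff by at most $\epsilon$. The gap in the original game therefore exceeds (8) by at most $2\epsilon$, and remains below $80H^4\epsilon\log A$. Since $1/\rho=3m(A/\epsilon)^{2H}/\epsilon$, the cost is as claimed. ∎
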